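# On the Polarity of Information Functions: A Short Proof by Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pukelsheim showed that polarity is a symmetric one-to-one correspondence between the closed information functions on a closed convex cone $\mathcal P\subset\mathbb R^n$ and those on its dual cone, and that it agrees with the polarity of their unit sets. We give a short self-contained proof, with no further assumption on $\mathcal P$. A function $j$ is replaced by the cone $\{(x,t)\mid |t|\le j(x)\}$. The resulting class of cones is described by conditions which treat a cone and its dual alike, and both polarities become the passage to the dual cone. The only separation argument is one nearest-point computation.

**Key Words.** Information functions, concave gauges, polarity, dual cones, reflection symmetry.

## 1. Introduction and Summary

Information functions are nonnegative, positively homogeneous, concave functions on a closed convex cone $\mathcal P$ which are positive on its relative interior. They serve as optimality criteria in experimental design and as production functions in economics. The main result of Pukelsheim (Ref. 1, Theorem 3.1) is their polarity correspondence.

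The original proof uses a proper separation to establish positivity, four cases to establish superadditivity, and a computation of the recession cone of the polar set. Double polars then require the identity $\mathcal P^{dd}=\mathcal P$ in one case and a strong separation in the other.

Of these three appeals to separation, we keep only the identity $K^{dd}=K$ for closed convex cones, and we include its proof. Some form of it is unavoidable, since the double polar of an information function on $\mathcal P$ has effective domain $\mathcal P^{dd}$.

In Section 2, a closed information function and its unit set are seen to be the height function and a horizontal section of one cone $K\subset\mathbb R^n\times\mathbb R$. The cones which occur are exactly the closed convex cones that are symmetric under $(x,t)\mapsto(x,-t)$ and satisfy

$$(0,1)\notin K\cup K^d .$$

This description is unchanged when $K$ and $K^d$ are interchanged. In Section 3, the polarity theorem is read off from a single formula for $K^d$, and is then extended to functions which need not be closed. Section 4, on which the main proof does not depend, recovers the remaining theorem of Ref. 1.

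For the nonnegative orthant, versions of these results go back to Rockafellar (Ref. 2) and McFadden (Ref. 3). Polar sets were studied anew by Artstein-Avidan, Sadovsky, and Wyczesany (Ref. 4) and by Xu, Li, and Leng (Ref. 5). The shortest treatment of them known to us is that of Schneider (Ref. 6, Lemmas 3 and 4). It separates the set from the origin, separates it from a segment, and then determines the recession cone of the polar. To reach the theorem for functions from there, one must add the function–set correspondence and the relation between radial and support functions (Ref. 5, Theorem 3.10). Here, nonemptiness of the polar, its cone, the double polar, and the link between the two polarities all come from $K^d$ at once. Related theories use the names concave gauge, cogauge, and antinorm (Refs. 7–9); we make no line-by-line comparison with these.

Passing to a cone in one more dimension is a classical device (Refs. 10 and 11). The work closest to ours is that of Angeris et al. (Ref. 12, Sections 1.3 and 1.4), who treat the orthant by applying $K^{dd}=K$ to the one-sided cone $\{0\le t\le j(x)\}$. Its dual $\{s\ge -j^\infty(u)\}$ has a different form, so the primal and dual sides need separate translations. The two-sided form is familiar for weighted geometric means, where it gives the power cones (Ref. 13), and symmetric liftings of functions also appear in Ref. 14. Our contribution is to use this form for arbitrary $\mathcal P$ and $j$, together with the self-dual condition displayed above, so that one translation serves both sides.

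We close with notation. All cones contain $0$. The dual of a cone $K$ is

$$K^d=\{w\mid \langle y,w\rangle\ge0,\ \forall y\in K\},$$

which is always a closed convex cone. On $\mathbb R^n\times\mathbb R$ we use the inner product $\langle x,u\rangle+ts$, and we put

$$e=(0,1),\qquad K_t=\{x\mid (x,t)\in K\}.$$

The relative interior $\operatorname{ri}\mathcal P$ is the interior of $\mathcal P$ within its linear span. It is nonempty, since it contains the sum of any basis of that span chosen from $\mathcal P$. A function is called closed if it is upper semicontinuous, and $\operatorname{cl}j$ is the least closed majorant of $j$.

## 2. Information Functions

Fix a closed convex cone $\mathcal P\subset\mathbb R^n$. An *information function on $\mathcal P$* is a function $j$, finite on $\mathcal P$ and equal to $-\infty$ elsewhere, such that

(a) $j\ge0$ on $\mathcal P$, and $j>0$ on $\operatorname{ri}\mathcal P$;

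(b) $j(\lambda x)=\lambda j(x)$, for $\lambda>0$ and $x\in\mathcal P$;

(c) $j(x+y)\ge j(x)+j(y)$, for $x,y\in\mathcal P$.

An *information set in $\mathcal P$* is a nonempty closed convex set $C$ with

$$0\notin C,\qquad C+\mathcal P\subset C\subset\mathcal P .$$

These are the sets of Ref. 1, where nonemptiness is tacit and the inclusion $C+\mathcal P\subset C$ is expressed by saying that $C$ recedes in all directions of $\mathcal P$. The function attached to $C$ is

$$\eta(x|C)=\sup\bigl(\{0\}\cup\{\mu>0\mid x\in\mu C\}\bigr),\qquad x\in\mathcal P,$$

with value $-\infty$ off $\mathcal P$.

An *information cone* is a closed convex cone $K\subset\mathbb R^n\times\mathbb R$ which is *symmetric*, meaning that $K_t=K_{-t}$ for all $t$, and which satisfies $e\notin K\cup K^d$. We call $K_0$ its *base*. For any symmetric convex cone, $e\notin K$ says that $0\notin K_1$, and $e\notin K^d$ says that $K_1\ne\emptyset$. Symmetry and convexity also give

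$$K_t\subset K_s,\qquad\text{whenever } |s|\le|t|. \tag{1}$$

**Lemma 2.1.** The formulas

$$K=\{(x,t)\mid |t|\le j(x)\},\qquad j(x)=\sup\{t\mid (x,t)\in K\} \tag{2}$$

are mutually inverse bijections between the closed information functions on $\mathcal P$ and the information cones with base $\mathcal P$.

**Proof.** Given $j$, the set $K$ is symmetric, has base $\mathcal P$, and returns $j$ through the second formula. It is a convex cone by (b) and (c), and it is closed because $j(x)-|t|$ is upper semicontinuous. We have $0\notin K_1$ because $j(0)=0$, and $K_1\neq\emptyset$ because $j$ takes a positive value.

Given $K$, the function $j$ is nonnegative on $\mathcal P$ and, by (1), equals $-\infty$ elsewhere. It is never $+\infty$, for otherwise points $(x/t,1)\in K$ would converge to $e$. Since $K$ is closed, (1) now gives the first formula. Scaling and adding the points $(x,j(x))\in K$ yields (b) and (c), and the sets $\{j\ge\alpha\}=K_{\max\{\alpha,0\}}$ are closed. Finally, take $c\in K_1\subset\mathcal P$. For $z\in\operatorname{ri}\mathcal P$ and small $\varepsilon>0$,

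$$(z,\varepsilon)=(z-\varepsilon c,0)+\varepsilon(c,1)\in K,$$

so that $j(z)>0$. $\square$

**Lemma 2.2.** The map $K\mapsto C=K_1$ is a bijection from the information cones with base $\mathcal P$ onto the information sets in $\mathcal P$. Its inverse is given by

$$K_0=\mathcal P,\qquad K_t=|t|C\quad(t\ne0). \tag{3}$$

**Proof.** Given $K$, the section $K_1$ is nonempty, closed, and convex, omits $0$, and satisfies $K_1+K_0\subset K_1\subset K_0$. Formula (3) holds because $K$ is a symmetric cone.

Given $C$, formula (3) defines a symmetric cone with $0\notin K_1\neq\emptyset$, and $K_t=|t|C+\mathcal P$ for all $t$. Convexity of $C$ gives $aC+bC=(a+b)C$ for $a,b\ge0$. Hence, with $r=|s|+|t|-|s+t|\ge0$,

$$K_s+K_t=|s+t|C+rC+\mathcal P\subset K_{s+t},$$

so $K$ is convex. If $(x_k,t_k)\in K$ converges to $(x,t)$, then $x\in\mathcal P$, and $x/|t|=\lim x_k/|t_k|\in C$ when $t\ne0$. Thus $K$ is closed. $\square$

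**Theorem 2.1.** The maps $j\mapsto\{j\ge1\}$ and $C\mapsto\eta(\cdot|C)$ are mutually inverse bijections between the closed information functions on $\mathcal P$ and the information sets in $\mathcal P$.

**Proof.** Compose the bijections of the two lemmas. By (2), $K_1=\{j\ge1\}$. By (3), the supremum in (2) is $\eta(x|C)$. $\square$

We may therefore speak of *the function* and *the set* of an information cone.

## 3. Polar Information Functions

As in Ref. 1, the polars of a set $C$ and of an information function $j$ are

$$C^\infty=\{u\mid\langle c,u\rangle\ge1,\ \forall c\in C\},\qquad j^\infty(u)=\inf\{\langle c,u\rangle\mid j(c)\ge1\}.$$

The next lemma and its proof are classical.

**Lemma 3.1.** Every closed convex cone $K$ in a Euclidean space satisfies $K^{dd}=K$.

**Proof.** Clearly $K\subset K^{dd}$. Let $z\in K^{dd}$, let $p$ be a point of $K$ nearest to $z$, and put $w=p-z$. For $y\in K$, the minimum of $\|w+\lambda y\|^2$ over $\lambda\ge0$ is attained at $0$, so $w\in K^d$. The minimum of $\|w+\lambda p\|^2$ over $\lambda\ge-1$ is attained at $0$, so $\langle p,w\rangle=0$. Therefore $0\le\langle z,w\rangle=-\|w\|^2$, and $z=p\in K$. $\square$

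**Theorem 3.1.** Let $\mathcal P\subset\mathbb R^n$ be any closed convex cone.

(i) The map $j\mapsto j^\infty$ is a bijection from the closed information functions on $\mathcal P$ onto those on $\mathcal P^d$, and $j^{\infty\infty}=j$.

(ii) The map $C\mapsto C^\infty$ is a bijection from the information sets in $\mathcal P$ onto those in $\mathcal P^d$, and $C^{\infty\infty}=C$.

(iii) For information sets $C$ in $\mathcal P$ and $D$ in $\mathcal P^d$,

$$D=C^\infty\iff\eta(\cdot|D)=\eta(\cdot|C)^\infty .$$

**Proof.** Let $K$ be an information cone with base $\mathcal P$, function $j$, and set $C$. The closed convex cone $K^d$ is symmetric, and $e$ belongs to neither $K^d$ nor $K^{dd}=K$. So $K^d$ is again an information cone. Its base is $\mathcal P^d$, because $K$ projects onto $\mathcal P$ by (1).

By (3), the points of $K$ with $t\neq0$ are the positive multiples of the points $(c,\pm1)$, $c\in C$. They are dense in $K$, since $(x,0)+\varepsilon(c,1)\to(x,0)$ as $\varepsilon\downarrow0$. Consequently,

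$$K^d=\{(u,s)\mid \langle c,u\rangle\ge|s|,\ \forall c\in C\}=\{(u,s)\mid |s|\le j^\infty(u)\}. \tag{4}$$

Thus the set of $K^d$ is $C^\infty$, and its function agrees with $j^\infty$ on $\mathcal P^d$. The two also agree off $\mathcal P^d$: if $y\in\mathcal P$ and $\langle y,u\rangle<0$, then the points $c+\lambda y\in C$, $\lambda\to\infty$, give $j^\infty(u)=-\infty$.

Under the bijections of Section 2, both polarities are therefore the map $K\mapsto K^d$. By Lemma 3.1, this map is its own inverse and interchanges the information cones with base $\mathcal P$ and those with base $\mathcal P^d$. This proves (i) and (ii). Each side of (iii) says that the cone of $D$ is the dual of the cone of $C$. $\square$

This completes the proof of the main theorem. The statements of Ref. 1 on nonclosed sets and functions follow from it.

**Corollary 3.1.** If $C$ is nonempty and convex, $C+\mathcal P\subset C\subset\mathcal P$, and $0\notin\operatorname{cl}C$, then $C^\infty$ is an information set in $\mathcal P^d$, and $C^{\infty\infty}=\operatorname{cl}C$. If $j$ is any information function on $\mathcal P$, then $j^\infty$ is a closed information function on $\mathcal P^d$, and $j^{\infty\infty}=\operatorname{cl}j$.

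**Proof.** The first assertion holds because $\operatorname{cl}C$ is an information set with the same polar as $C$.

For the second, put $C=\{j\ge1\}$. This set is nonempty and convex, and $C+\mathcal P\subset C\subset\mathcal P$. Fix $z\in\operatorname{ri}\mathcal P$ and $M>j(z)$. If $0\in\operatorname{cl}C$, then $z-Mc\in\mathcal P$ for some $c\in C$, which gives the contradiction $j(z)\ge Mj(c)\ge M$.

So $f=\eta(\cdot|\operatorname{cl}C)$ is a closed information function with $\{f\ge1\}=\operatorname{cl}C$, and hence $f^\infty=j^\infty$. Moreover, $\{f\ge\alpha\}=\operatorname{cl}\{j\ge\alpha\}$ for every real $\alpha$: both sides equal $\alpha\operatorname{cl}C$ for $\alpha>0$, and $\mathcal P$ otherwise. Thus $f=\operatorname{cl}j$, and Theorem 3.1 applies to $f$. $\square$

The hypothesis $0\notin\operatorname{cl}C$ cannot be weakened to $0\notin C$, which is the wording of Lemma 3.1 in Ref. 1. For $\mathcal P=[0,\infty)$ and $C=(0,\infty)$, one has $C^\infty=\emptyset$ and $C^{\infty\infty}=\mathbb R$. This does not affect the main theorem, whose sets are closed.

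Formula (4) shows that a closed information function is self-polar exactly when its cone is self-dual. For instance, the Lorentz cone $x_1\ge(x_2^2+\dots+x_n^2+t^2)^{1/2}$ gives the self-polar function $(x_1^2-x_2^2-\dots-x_n^2)^{1/2}$ on its base. For the geometric mean $j_0$ on $\mathbb R^n_+$, whose polar is $nj_0$, formula (4) is the known description of the dual power cone.

## 4. Information-Like Functions

Following Ref. 1, call a concave function $g:\mathbb R^n\to[-\infty,\infty)$ *information-like on $\mathcal P$* if it equals $-\infty$ off $\mathcal P$, if $g(0)=\inf_{\mathcal P}g<\sup g$, and if the sets $\{g\ge\alpha\}$, for $\alpha\in I=(g(0),\sup g)$, are positive multiples of one another with recession cone $\mathcal P$. The choices of $j$ and $h$ below, and the converse argument, are those of Ref. 1; only the verification of $g=h\circ j$ is shortened.

**Theorem 4.1.** A closed concave function $g$ is information-like on $\mathcal P$ exactly when $g=h\circ j$ for a closed information function $j$ on $\mathcal P$ and a nonconstant, nondecreasing, closed concave function $h:[0,\infty)\to[-\infty,\infty)$, extended by $h(-\infty)=-\infty$.

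**Proof.** Let $g$ be information-like, and fix $\alpha_1\in I$. Then $C=\{g\ge\alpha_1\}$ is an information set; put $j=\eta(\cdot|C)$. For each $\alpha\in I$, there is $\zeta>0$ with $\{g\ge\alpha\}=\zeta C=\{j\ge\zeta\}$. If $x,y\in\mathcal P$ and $g(y)<g(x)$, then any $\alpha$ strictly between these values lies in $I$, so $j(y)<j(x)$. Equivalently,

$$j(x)\le j(y)\ \Longrightarrow\ g(x)\le g(y),\qquad x,y\in\mathcal P. \tag{5}$$

Choose $x_1$ with $j(x_1)=1$, and set $h(\zeta)=g(\zeta x_1)$. This function is closed and concave, and it is nondecreasing by (5). For $x\in\mathcal P$, the points $x$ and $j(x)x_1$ have the same $j$-value, so (5) gives $g=h\circ j$. In particular, $h$ is nonconstant.

Conversely, $g=h\circ j$ is concave and equals $-\infty$ off $\mathcal P$. Since $j$ maps $\mathcal P$ onto $[0,\infty)$, we have $g(0)=h(0)=\inf_{\mathcal P}g<\sup h=\sup g$. For $\alpha\in I$, the set $\{h\ge\alpha\}$ is a half-line $[\zeta,\infty)$ with $\zeta>0$, so $\{g\ge\alpha\}=\zeta\{j\ge1\}$. This set recedes in all directions of $\mathcal P$. It recedes in no other direction, because $c+\lambda y\in\mathcal P$ for all $\lambda>0$ implies $y=\lim_{\lambda\to\infty}(c+\lambda y)/\lambda\in\mathcal P$. $\square$

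## References

1. PUKELSHEIM, F., *On Information Functions and Their Polars*, Journal of Optimization Theory and Applications, Vol. 41, pp. 533–546, 1983.
2. ROCKAFELLAR, R. T., *Monotone Processes of Convex and Concave Type*, Memoirs of the American Mathematical Society, No. 77, 1967.
3. MCFADDEN, D., *Cost, Revenue, and Profit Functions*, Production Economics: A Dual Approach to Theory and Applications, Vol. 1, Edited by M. Fuss and D. McFadden, North-Holland, Amsterdam, 1978.
4. ARTSTEIN-AVIDAN, S., SADOVSKY, S., and WYCZESANY, K., *A Zoo of Dualities*, arXiv:2110.11308, 2021.
5. XU, Y., LI, J., and LENG, G., *Dualities and Endomorphisms of Pseudo-Cones*, arXiv:2203.09666, 2022.
6. SCHNEIDER, R., *Pseudo-Cones*, arXiv:2305.00452, 2023.
7. BARBARA, A., and CROUZEIX, J.-P., *Concave Gauge Functions and Applications*, Zeitschrift für Operations Research, Vol. 40, pp. 43–74, 1994.
8. ZAFFARONI, A., *Convex Coradiant Sets with a Continuous Concave Cogauge*, Journal of Convex Analysis, Vol. 15, pp. 325–343, 2008.
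9. PROTASOV, V. Y., *Antinorms on Cones: Duality and Applications*, Linear and Multilinear Algebra, Vol. 70, 2022.
10. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
11. BRINKHUIS, J., *On a Conic Approach to Convex Analysis*, Econometric Institute Report EI 2008-05, Erasmus University Rotterdam, 2008.
12. ANGERIS, G., CHITRA, T., DIAMANDIS, T., EVANS, A., and KULKARNI, K., *The Geometry of Constant Function Market Makers*, arXiv:2308.08066, 2023.
13. CHARES, R., *Cones and Interior-Point Algorithms for Structured Convex Optimization Involving Powers and Exponentials*, PhD Thesis, Université Catholique de Louvain, 2009.
14. IVANOV, G., and WERNER, E. M., *Geometric Representation of Classes of Concave Functions and Duality*, arXiv:2112.13881.
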